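\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\con}{\mathsf{c}}

\title{\LARGE\bf On the states that parity measurements and feedback can prepare}
\author{Claude}
\date{Autonomous unpublished manuscript}

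\begin{document}
\maketitle

\begin{abstract}
We determine which states of a finite-dimensional system can be prepared, to arbitrary accuracy and from an unknown initial state, by continuous parity measurements and bounded Hamiltonian controls. Let $\fg$ be the real Lie algebra generated by the measured observables and by $i$ times the Hamiltonians. If $\fg$ is reducible, no state can be prepared. If it is irreducible and detection is perfect, the preparable states form the closed convex hull of the Gibbs states of the Hermitian elements of $\fg$. The same holds at all positive efficiencies for commuting channels satisfying a bracket condition. In both cases we obtain a necessary and sufficient condition for stabilization in mean of a pure state. We then classify connected $n$-qubit networks with Pauli channels (commuting or perfectly detected), single-qubit controls, and a free Hamiltonian with odd-weight terms only. Among pure states, even-weight channels prepare exactly those of concurrence one if $n$ is even, and none if $n$ is odd. Odd-weight channels prepare exactly those of concurrence zero if $n$ is even. In all other cases every state can be prepared.
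\end{abstract}

\section{Introduction}
A parity measurement can entangle qubits that never interact, and together with feedback it produces Bell states on demand~\cite{riste}. The measured observable is degenerate, however, so its outcome does not identify the state. It is therefore not clear which states feedback can produce from an unknown initial condition.

Stabilizing controllers for Bell states were constructed in~\cite{mvh,yth}, and two-qubit parity measurement with local feedback was studied in~\cite{hill,martin}. Liang, Amini and Mason~\cite{lam} obtained exponential convergence with two parity channels. They also considered a single channel, and proposed multi-qubit entanglement generation as a next problem. Their work on GHZ states~\cite{lamghz} gives exponential convergence when the channels separate all GHZ states; with $z$-type channels only, it proves local stability and discusses global convergence. Other general results assume that the measurement identifies the target~\cite{cardona}, or leave the Hamiltonians to the designer~\cite{lloyd,ticozzi}. A central step in much of this literature is to show that trajectories enter every neighborhood of the target, and it is carried out under sufficient conditions (see the review~\cite{review}). For closed systems the corresponding question is settled by a Lie algebra~\cite{js}. We know of no exact counterpart for continuous measurement with prescribed Hamiltonians.

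In this paper we give such a counterpart for parity channels, by which we mean measured observables whose square is the identity. Suppose that detection is perfect, or that the channels commute and a bracket condition holds. We show that a pure state can then be reached from all initial states if and only if the Lie algebra of the system is irreducible and the state is the nondegenerate ground state of one of its Hermitian elements. We also find all preparable mixed states and all pure states that can be stabilized in mean. The main difficulty comes from imperfect detection, since a bounded control needs time to act and the undetected signal dephases the system in the meantime. We show that suitable measurement records amplify the Hamiltonian without amplifying the dephasing.

Next we consider $n$ qubits connected by Pauli channels, which either commute or are perfectly detected. The controls act on single qubits, and the free Hamiltonian has odd-weight terms only (for instance local fields, or zero). In terms of the concurrence $\con(\xi)=|\xi^*\sigma_y^{\otimes n}\bar\xi|$, the preparable pure states are as follows.
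\begin{center}
\begin{tabular}{l|c|c}
weights of the channels & $n$ even & $n$ odd\\ \hline
all even & $\con(\xi)=1$ & none\\
all odd & $\con(\xi)=0$ & all\\
both parities & all & all
\end{tabular}
\end{center}
The answer does not depend on the geometry of the network, on the control amplitude or, for commuting channels, on the positive efficiencies. We compute the optimal fidelity for all the remaining pure targets. As an application, consider $\sigma_z\sigma_z$ channels on a connected graph, with local controls and an Ising free Hamiltonian on the same graph. The GHZ state can be stabilized in mean exactly when $n$ is even or the Ising coupling is nonzero. We do not claim almost sure stability, nor efficiency in $n$. For a fixed system, the time needed to prepare a pure state is polynomial in the inverse error under perfect detection. It is at least exponential when the target is not an eigenstate of some imperfect channel.

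Several ingredients are borrowed. The enlargement technique for control semigroups is due to Jurdjevic and Kupka~\cite{jk}. The qubit case relies on the classification of entangling Hamiltonians by Bremner, Dodd, Nielsen and Bacon~\cite{bremner}; measurements lead to noncompact versions of their algebras. Nondegenerate ground states of a Lie algebra are the generalized coherent states of~\cite{barnum}, and the relation between concurrence and time reversal is developed in~\cite{bullock}. That time-reversal symmetry can prevent purification has been observed for monitored Kitaev circuits~\cite{klocke}; see~\cite{bhuiyan} for symmetry classes of monitored free fermions. Our classification shows that, in the networks above, time reversal is the only obstruction.

Section~\ref{sec:sys} presents the model and Section~\ref{sec:pre} collects the tools. The general criterion is proved in Section~\ref{sec:gen} and applied to qubit networks in Section~\ref{sec:net}.

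\textit{Notations:} We write $\one$ for the identity matrix, $A^*$ for the adjoint, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. We set $\widehat A(\sigma):=A\sigma+\sigma A^*$ and $\Ad_g(\sigma):=g\sigma g^*$. The map $A\mapsto\widehat A$ is a homomorphism of real Lie algebras, and $e^{\widehat A}=\Ad_{e^A}$. Lie algebras are real unless otherwise stated. The positive constants $c$ and $C$ may change from line to line.

\section{System description}\label{sec:sys}
Let $\mathcal S$ be the set of density matrices on $\mathbb C^N$. We consider the stochastic master equation
\begin{equation}\label{SME}
d\rho_t=F_{u_t}(\rho_t)\,dt+\sum_{k=1}^p\sqrt{\eta_kM_k}\,G_k(\rho_t)\,dW_k(t),
\end{equation}
where $p\geq1$, $W$ is a standard Wiener process, and
\begin{align*}
F_u(\rho)&:=-i[H(u),\rho]+\textstyle\sum_kM_k(S_k\rho S_k-\rho),\qquad H(u):=H_0+\sum_{j=1}^mu_jH_j,\\
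G_k(\rho)&:=S_k\rho+\rho S_k-2\Tr(S_k\rho)\rho .
\end{align*}
The $H_j$ are Hermitian. Each \emph{parity channel} $S_k$ is a Hermitian matrix with $S_k^2=\one$ and $S_k\neq\pm\one$. It has strength $M_k>0$ and efficiency $\eta_k\in(0,1]$, and it is never switched off. The control takes values in a compact convex set $U\subset\mathbb R^m$ with nonempty interior, which may be arbitrarily small.

Our controllers do not know the initial state, so we use the standard linear formulation~\cite{bg}. Under a reference probability $\Q$, the measurement record $Y$ is a standard $p$-dimensional Wiener process. A control is \emph{admissible} if it is $U$-valued and progressively measurable for the filtration generated by $Y$ and by auxiliary random variables independent of $Y$. The \emph{propagator} is the positive linear map solving
\begin{equation}\label{LIN}
d\Phi_t=F_{u_t}\Phi_t\,dt+\sum_k\sqrt{\eta_kM_k}\,\widehat{S_k}\Phi_t\,dY_k(t),\qquad\Phi_0=\mathrm{id}.
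\end{equation}
The physical law $\PP_{\rho_0}$ has density $\Tr\,\Phi_t(\rho_0)>0$ with respect to $\Q$ up to time $t$. Under this law, $\rho_t=\Phi_t(\rho_0)/\Tr\,\Phi_t(\rho_0)$ solves~\eqref{SME}. Any feedback computed from a filter is admissible. Our negative results also hold if the control is allowed to depend on $\rho_0$.

Let $\fg$ be the Lie algebra generated by
\[
S_1,\dots,S_p,\quad iH_0,\dots,iH_m .
\]
It is \emph{irreducible} if its only invariant complex subspaces are $\{0\}$ and $\mathbb C^N$. For a Lie algebra $\fh$ of matrices we define
\[
\mathcal G(\fh):=\overline{\mathrm{conv}}\,\big\{e^B/\Tr\,e^B\ \big|\ B\in\fh,\ B=B^*\big\}.
\]

\section{Preliminary stochastic and geometric tools}\label{sec:pre}
\paragraph{Preparation and stabilization}
For a pure target $\bar\rho=\xi\xi^*$, we denote the fidelity by $X(\rho):=\xi^*\rho\xi$, and set $\tau_r:=\inf\{t\geq0\,|\,X(\rho_t)>1-r\}$.

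\begin{definition}
A \emph{protocol} is an admissible control together with a stopping time $\tau$ which is finite $\PP_{\rho_0}$-a.s.\ for every $\rho_0$. Its \emph{error} for the target $\bar\rho\in\mathcal S$ is $\sup_{\rho_0}\|\E_{\rho_0}(\rho_\tau)-\bar\rho\|_1$.
\begin{enumerate}
\item A state is \emph{preparable} if it admits protocols of arbitrarily small error. The set of preparable states is denoted by $\mathcal P$.
\item A pure state is \emph{stabilizable in mean} if some admissible control gives $\E_{\rho_0}X(\rho_t)\to1$ as $t\to\infty$, for every $\rho_0$.
\end{enumerate}
\end{definition}
The set $\mathcal P$ is closed. It is convex because a protocol can be chosen at random.

\paragraph{Support theorem}
Since $\widehat{S_k}^2=2\,\mathrm{id}+2\Ad_{S_k}$, the Stratonovich drift of~\eqref{LIN} is, up to a real multiple of the identity,
\begin{equation}\label{drift}
\mathcal A_u:=-\widehat{iH(u)}+\mathcal N,\qquad\mathcal N:=\sum_k(1-\eta_k)M_k\Ad_{S_k}.
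\end{equation}
We need the following consequence of the support theorem~\cite{sv}, applied after cutting off the coefficients outside a large ball. For constant $u$, every $t>0$ and every $v\in\mathbb R^p$, the support of the $\Q$-law of $\Phi_t$ contains a positive multiple of $\exp t\big(\mathcal A_u+\sum_kv_k\widehat{S_k}\big)$.

\paragraph{Lie wedges}
Let $\mathcal M$ be a closed semigroup of linear maps containing the identity, and let $\fw:=\{\mathcal X\,|\,e^{t\mathcal X}\in\mathcal M\text{ for all }t\geq0\}$. The following rules are classical~\cite{jk}.
\begin{itemize}
\item[(W1)] The set $\fw$ is a closed convex cone, by the Trotter formula.
\item[(W2)] If $\pm\mathcal Y\in\fw$, then $e^{y\mathcal Y}\fw\,e^{-y\mathcal Y}=\fw$ for all real $y$. By differentiation, $\fw\cap(-\fw)$ is a Lie algebra.
\item[(W3)] If $A^*=-A$ and $\widehat A\in\fw$, then $-\widehat A\in\fw$, because $e^{tA}$ is recurrent.
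\end{itemize}

\paragraph{Cartan decomposition}
The algebra $\fg$ is stable under $A\mapsto A^*$. It is therefore the sum of its center and of the semisimple algebra $[\fg,\fg]$. Let $\fp$ be the set of its Hermitian elements. Let $G$ be the connected matrix group with Lie algebra $\fg$, and $K$ the subgroup of unitaries generated by the anti-Hermitian elements of $\fg$. We use the following facts, which are \cite[Theorems 6.31 and 6.51]{knapp} for the semisimple part and are immediate for the center.
\begin{itemize}
\item[(C1)] $G=\exp(\fp)K$. In particular, $gg^*\in\exp(\fp)$ for all $g\in G$.
\item[(C2)] There is a subspace $\mathfrak t\subset\fp$ of commuting matrices such that $\fp=\bigcup_{k\in K}k\mathfrak tk^*$.
\end{itemize}

\section{System with general parity channels}\label{sec:gen}
\subsection{An invariant set}
We start with a constraint that holds for all channels and efficiencies.

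\begin{lemma}\label{lem:inv}
For every admissible control, the solution starting at $\one/N$ stays in $\mathcal G(\fg)$ for all times, a.s. A solution initially supported in a $\fg$-invariant subspace remains supported in it.
\end{lemma}
\begin{proof}
Let $Y'$ be a further independent Wiener process and set $Z_k:=\sqrt{\eta_k}\,Y_k+\sqrt{1-\eta_k}\,Y_k'$. With $M:=\sum_kM_k$, consider the Stratonovich equation
\[
dg_t=-\big(iH(u_t)+M\big)g_t\,dt+\sum_k\sqrt{M_k}\,S_kg_t\circ dZ_k(t),\qquad g_0=\one .
\]
By It\^o's formula, $d\Ad_{g_t}=F_{u_t}\Ad_{g_t}dt+\sum_k\sqrt{M_k}\,\widehat{S_k}\Ad_{g_t}dZ_k$. Averaging over $Y'$ gives a solution of~\eqref{LIN}. Hence $\Phi_t$ is the average of $\Ad_{g_t}$ over $Y'$.

The equation for $e^{Mt}g_t$ involves only right-invariant vector fields from $\fg$, so this process stays in the closure of $G$ in $GL(N,\mathbb C)$. This proves the second claim. By (C1), $g_tg_t^*$ lies in the closed convex cone generated by $\mathcal G(\fg)$, and so does its average $\Phi_t(\one)$. The first claim follows by continuity of the paths.
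\end{proof}

\subsection{Preparation by repeated trials}
All our preparation protocols use the same open-loop control. Only the stopping time depends on the target and on the record. Fix affinely independent points $u^0,\dots,u^m\in U$. A \emph{step} consists in choosing one of them uniformly at random and applying it for an independent time $\theta$, uniform on $[0,1]$. The \emph{random control} is a succession of independent steps. Under $\Q$, the propagators $\Xi_1,\Xi_2,\dots$ of the steps are independent and identically distributed. Their mean is $\Psi:=\E\,e^{\theta F_u}$.

\begin{lemma}\label{lem:reset}
If $\fg$ is irreducible, then $\|\Psi^l(\rho)-\one/N\|_1\leq Ce^{-cl}$ for all $\rho\in\mathcal S$ and $l\geq0$.
\end{lemma}
\begin{proof}
For Hermitian $A$ we have
\begin{equation}\label{diss}
\Tr\big(AF_u(A)\big)=-\tfrac12\sum_kM_k\|[S_k,A]\|_2^2 .
\end{equation}
Thus $e^{\theta F_u}$ does not increase $\|\cdot\|_2$. Moreover, $F_u(A)=0$ forces $A$ to commute with every $S_k$, and then with $H(u)$.

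Suppose that $\|\Psi(A)\|_2=\|A\|_2$. By strict convexity of the norm and continuity, $e^{\theta F_{u^j}}(A)$ does not depend on $\theta\in[0,1]$. Hence $F_{u^j}(A)=0$ for all $j$. The matrices $H(u^j)$ have the same span as $H_0,\dots,H_m$, so $A$ commutes with $\fg$ and is scalar by Schur's lemma. Therefore $\Psi$ is a strict contraction on traceless Hermitian matrices. Since $\Psi(\one)=\one$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:repeat}
Let $\fg$ be irreducible, $\bar\rho\in\mathcal S$ and $\varepsilon\in(0,1)$. Suppose that, after $j\geq1$ steps from $\one/N$, the state is within $\varepsilon$ of $\bar\rho$ in trace norm with $\PP_{\one/N}$-probability $q>0$. Then there is a protocol with error at most $2\varepsilon$ and
\[
\sup_{\rho_0}\E_{\rho_0}(\tau)\leq\frac Cq\Big(j+\log\frac{1}{q\varepsilon}\Big),
\]
where $C$ depends only on the system. Its duration has an exponential tail, uniformly in $\rho_0$.
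\end{lemma}
\begin{proof}
Let $\Gamma$ be the event in the statement, which is determined by $\Xi_j\cdots\Xi_1$. The map $\mathcal J:=\E_\Q(1_\Gamma\,\Xi_j\cdots\Xi_1)$ is positive and does not increase the trace of positive matrices. It satisfies $\Tr\,\mathcal J(\one/N)=q$ and $\|\mathcal J(\one/N)-q\bar\rho\|_1\leq q\varepsilon$.

By Lemma~\ref{lem:reset}, there is $l\leq C(1+\log\frac1{q\varepsilon})$ such that $\|\Psi^l(\rho)-\one/N\|_1\leq q\varepsilon/8$ for all $\rho\in\mathcal S$. Then $\sigma:=\mathcal J\Psi^l(\rho)$ satisfies
\[
\Tr\,\sigma\geq\tfrac78q,\qquad\|\sigma-(\Tr\,\sigma)\bar\rho\|_1\leq\tfrac54q\varepsilon\leq2\varepsilon\,\Tr\,\sigma .
\]
Divide the random control into rounds of $l+j$ steps. Stop at the end of the first round whose last $j$ steps realize $\Gamma$. Whatever the state at the start of a round, the round succeeds with probability at least $7q/8$, and the mean state given success is within $2\varepsilon$ of $\bar\rho$. The output $\E_{\rho_0}(\rho_\tau)$ is an average of such states. The number of rounds is dominated by a geometric variable, and each round lasts at most $l+j$.
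\end{proof}

From now on, $\mathcal M$ is the closure of the set of positive multiples of finite products of points in the support of $\Xi_1$, and $\fw$ is its wedge. Let $\mathcal R$ be the closure of
\[
\{\Phi(\one)/\Tr\,\Phi(\one)\ |\ \Phi\in\mathcal M,\ \Phi(\one)\neq0\}.
\]
If $\rho\in\mathcal R$, $\Phi\in\mathcal M$ and $\Phi(\rho)\neq0$, then $\Phi(\rho)/\Tr\,\Phi(\rho)\in\mathcal R$. The laws $\Q$ and $\PP_{\one/N}$ are equivalent on bounded time intervals, so Lemma~\ref{lem:repeat} applies to every $\bar\rho\in\mathcal R$ and every $\varepsilon$. Hence
\begin{equation}\label{RP}
\mathcal R\subset\mathcal P\quad\text{if $\fg$ is irreducible.}
\end{equation}

To find elements of $\mathcal M$, we make the following assumption.
\begin{itemize}
\item[\textbf{(A)}] Either $\eta_k=1$ for all $k$, or the channels $S_k$ commute pairwise.
\end{itemize}
If all $\eta_k=1$, we set $\ff:=\fg$. Otherwise, $\ff\subset\fg$ is the Lie algebra generated by
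\[
S_k\quad\text{and}\quad[S_k,iH_j],\qquad1\leq k\leq p,\quad 0\leq j\leq m .
\]
The bracket condition mentioned in the introduction is $\ff=\fg$. Observe that
\begin{equation}\label{anti}
S_kH_j=-H_jS_k\quad\Longrightarrow\quad iH_j=\tfrac14[S_k,[S_k,iH_j]]\in\ff .
\end{equation}
The next lemma removes the dephasing term $\mathcal N$.

\begin{lemma}\label{lem:fast}
Assume \textbf{(A)}. Then $\mathcal A_{u^j}\in\fw$ for all $j$, and $\pm\widehat A\in\fw$ for all $A\in\ff$.
\end{lemma}
\begin{proof}
Let $u\in\{u^0,\dots,u^m\}$. Applying the support theorem for each value of $\theta$, we get $\mathcal A_u+\sum_kv_k\widehat{S_k}\in\fw$ for all $v\in\mathbb R^p$. In particular $\mathcal A_u\in\fw$. Dividing by $|v|$ and letting $v$ go to infinity along an axis gives $\pm\widehat{S_k}\in\fw$.

Set $A:=-iH(u)$. If all $\eta_k=1$, then $\mathcal A_u=\widehat A$, and (W3) gives $\pm\widehat A\in\fw$. The claim follows from (W2).

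Suppose now that the channels commute, and fix $k$. Let $P_\pm:=(\one\pm S_k)/2$, and write $A=A_0+A_++A_-$ with $A_\pm:=P_\pm AP_\mp$. The map $e^{y\widehat{S_k}}$ commutes with $\mathcal N$. By (W2),
\[
e^{y\widehat{S_k}}\mathcal A_ue^{-y\widehat{S_k}}=\mathcal N+\widehat{A_0}+e^{2y}\widehat{A_+}+e^{-2y}\widehat{A_-}\in\fw\qquad\text{for all }y\in\mathbb R .
\]
Multiplying by $e^{-2|y|}$ and letting $y\to\pm\infty$, we obtain $\widehat{A_+},\widehat{A_-}\in\fw$. The matrix $A_++A_-$ is anti-Hermitian, so $-\widehat{A_+}-\widehat{A_-}\in\fw$ by (W1) and (W3). The same conjugation and limit, applied to this element, give $-\widehat{A_+},-\widehat{A_-}\in\fw$. Since $[S_k,A]=2(A_+-A_-)$, the Lie algebra $\fw\cap(-\fw)$ contains the image of $[S_k,iH(u^j)]$ for all $k$ and $j$. By linearity it contains the images of all generators of $\ff$.
\end{proof}

We can now describe the preparable states.

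\begin{theorem}\label{thm:main}
If $\fg$ is reducible, then $\mathcal P$ is empty. If $\fg$ is irreducible and \textbf{(A)} holds, then
\[
\mathcal G(\ff)\subset\mathcal P\subset\mathcal G(\fg).
\]
In particular, for irreducible $\fg$ we have $\mathcal P=\mathcal G(\fg)$ if detection is perfect, and also, at any positive efficiencies, if the channels commute and $\ff=\fg$.
\end{theorem}
\begin{proof}
The orthogonal complement of an invariant subspace is invariant, because $\fg$ is stable under adjoints. In the reducible case, Lemma~\ref{lem:inv} thus provides two initial states whose outputs have orthogonal supports under any protocol. They cannot both be close to the same state.

The inclusion $\mathcal P\subset\mathcal G(\fg)$ follows from Lemma~\ref{lem:inv}, since $\mathcal G(\fg)$ is closed and convex. If $B\in\ff$ is Hermitian, then $\Ad_{e^{B/2}}\in\mathcal M$ by Lemma~\ref{lem:fast}, so $e^B/\Tr\,e^B\in\mathcal R$. We conclude by~\eqref{RP}, since $\mathcal P$ is closed and convex.
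\end{proof}

\begin{remark}\label{rem:needed}
With imperfect detection, the condition $\ff=\fg$ cannot simply be dropped. Take one qubit with $S_1=\sigma_z$, $H_0=\omega\sigma_z$, $\omega\neq0$, $H_1=\sigma_y$ and $\eta_1<1$. Then $\fg=\mathfrak{sl}(2,\mathbb C)$ and $\mathcal G(\fg)=\mathcal S$. For $\sigma=\Phi_t(\one/2)>0$, put $x:=\Tr(\sigma\sigma_x)$, $y:=\Tr(\sigma\sigma_y)$, $D:=4\det\sigma$ and $q:=y^2/D$. The function $q$ is invariant under $\Ad_g$ for real invertible $g$, so the noise and the control do not appear in its Stratonovich equation. With $\gamma:=2(1-\eta_1)M_1$, we obtain from~\eqref{drift}
\[
D\dot q=4\omega xy-2\gamma q\,x^2-2\gamma(1+q)y^2 .
\]
This is nonpositive when $\gamma^2q(1+q)\geq\omega^2$. Hence $q$ stays below a constant, and the eigenstates of $\sigma_y$ are not preparable.
\end{remark}

\subsection{Reachability and stabilization of pure states}
Property (ii) below is the reachability property used in~\cite[Lemmas 4.5 and 5.1]{lam}, here for general admissible controls.

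\begin{theorem}\label{thm:pure}
Assume \textbf{(A)} and $\ff=\fg$, and let $\bar\rho=\xi\xi^*$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bar\rho$ is preparable.
\item[(ii)] Some admissible control satisfies $\PP_{\rho_0}(\tau_r<\infty)=1$ for all $r>0$ and $\rho_0\in\mathcal S$.
\item[(iii)] $\fg$ is irreducible and contains a Hermitian matrix whose largest eigenvalue is simple, with eigenvector $\xi$.
\end{enumerate}
Moreover, $\bar\rho$ is stabilizable in mean if and only if these conditions hold and $\xi$ is an eigenvector of every $S_k$ and of $H(u_*)$ for some $u_*\in U$.
\end{theorem}
\begin{proof}
If $B$ is as in (iii), then $e^{lB}/\Tr\,e^{lB}\to\bar\rho$ as $l\to\infty$. Hence $\bar\rho\in\mathcal R$, and (i) holds.

Assume (i). Run protocols with errors $2^{-j}$, $j\geq1$, one after another with fresh auxiliary variables, and let $s_j$ be the end of the $j$-th one. Then $\E_{\rho_0}\sum_j(1-X(\rho_{s_j}))<\infty$, which gives (ii).

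Assume (ii). If $\fg$ were reducible, some nonzero invariant subspace would not contain $\xi$, contradicting Lemma~\ref{lem:inv}. The same lemma gives $\bar\rho\in\mathcal G(\fg)$. As $X$ is linear, there are $B_l\in\fp$ whose Gibbs states have fidelity tending to $1$, and thus converge to $\bar\rho$. For large $l$, the largest eigenvalue of $B_l$ is simple, and its eigenprojection converges to $\bar\rho$.

Write $B_l=k_lD_lk_l^*$ as in (C2), and fix an orthonormal basis diagonalizing $\mathfrak t$. Along a subsequence, the top eigenvector of $D_l$ is a fixed basis vector $e$, and $k_l$ converges to a unitary $k$ with $k\fp k^*\subset\fp$. Then $\xi$ is a multiple of $ke$. For a fixed large $l$ in the subsequence, the matrix $kD_lk^*$ proves (iii).

Suppose next that $\bar\rho$ is stabilizable in mean. Then (ii) holds, and $\E\|\rho_t-\bar\rho\|_1\to0$. Put $\bar u_t:=\int_t^{t+1}\E(u_s)ds\in U$. Since $F_u$ is affine in $u$,
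\[
\E(\rho_{t+1})-\E(\rho_t)=F_{\bar u_t}(\bar\rho)+o(1).
\]
Any limit point $u_*$ of $\bar u_t$ therefore satisfies $F_{u_*}(\bar\rho)=0$. By~\eqref{diss}, $\bar\rho$ commutes with the $S_k$ and with $H(u_*)$.

Conversely, assume (iii) and the eigenvector condition. Lemma~\ref{lem:repeat} gives protocols with errors $2^{-j}$ whose durations satisfy $\sup_\rho\PP_\rho(\tau>s)\leq\varphi_j(s)$, with $m_j:=\int_0^\infty\varphi_j<\infty$. Run them in succession, and after the $j$-th one insert a pause during which $u=u_*$. The length of this pause is independent of the past and uniform on $[1,1+2^jm_{j+1}]$.

Fix $t$, and let $s_j$ again be the end of the $j$-th protocol. During a pause, $X(\rho_t)$ is a bounded martingale. By optional stopping, the event that $t$ falls in the $j$-th pause contributes at most $2^{-j}$ to $\E(1-X(\rho_t))$. The starting time of protocol $j+1$ has a density bounded by $2^{-j}/m_{j+1}$. Thus $t$ falls in that protocol with probability at most $(2^{-j}/m_{j+1})\int\varphi_{j+1}=2^{-j}$. For every $J$,
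\[
\E_{\rho_0}\big(1-X(\rho_t)\big)\leq\PP_{\rho_0}(s_J>t)+2\sum_{j\geq J}2^{-j}.
\]
We conclude by letting $t\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{remark}
The matrices $\sigma_z\otimes\sigma_z$ and $H_1=\sigma_z\otimes\sigma_y-3(\one\otimes\sigma_y)$ of~\cite{lam} both commute with $\sigma_z\otimes\one$. With this single channel, $H_0=\omega\,\sigma_z\otimes\sigma_z$ and the control $H_1$ alone, $\fg$ is reducible. Starting from $|00\rangle$, the fidelity with a Bell state never exceeds $1/2$, although no Bell vector is an eigenvector of $H_1^2$. Hence \cite[Lemma 5.1]{lam} needs a further hypothesis. The explicit one-channel controller of~\cite{lam} uses a second Hamiltonian, which breaks this symmetry.
\end{remark}

\subsection{Preparation time}
For commuting channels with $\ff=\fg$, the efficiencies do not affect $\mathcal P$. They can strongly affect the time needed.

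\begin{proposition}\label{prop:time}
Let $\bar\rho=\xi\xi^*$. The following statements hold for all small $\varepsilon>0$, with constants depending on the system and on $\xi$.
\begin{enumerate}
\item[(a)] If all $\eta_k=1$ and $\bar\rho$ is preparable, some protocol has error at most $\varepsilon$ and $\sup_{\rho_0}\E_{\rho_0}(\tau)\leq\varepsilon^{-C}$.
\item[(b)] If, for some $k$, we have $\eta_k<1$ and $\xi$ is not an eigenvector of $S_k$, then every protocol with error at most $\varepsilon$ has $\E_{\one/N}(\tau)\geq e^{c/\varepsilon}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By irreducibility, the center of $\fg$ consists of scalars. Hence $\mathbb G:=\{|\det g|^{-2/N}\Ad_g\,|\,g\in G\}$ is a connected semisimple linear group, and is therefore closed and unimodular. Let $\lambda$ be its Haar measure. Since $\Phi_t=\Ad_{g_t}$, the normalized propagator of one step has a $\Q$-law $\mu$ on $\mathbb G$. By Lemma~\ref{lem:fast}, the support of $\mu$ generates a dense semigroup.

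We first show that some convolution power of $\mu$ has a nonzero absolutely continuous part. For $u\in\{u^0,\dots,u^m\}$, let $\mathbb G_u\subset\mathbb G$ be the connected Lie subgroup associated with the algebra generated by $iH(u)$ and the $S_k$. Under the constant control $u$, the normalized propagator is a diffusion on $\mathbb G_u$. Its generator is $\mathcal D=V_0+\frac12\sum_kV_k^2$, where the invariant vector fields $V_0,\dots,V_p$ generate the Lie algebra of $\mathbb G_u$. Its law $R$ at an independent exponential time of mean one solves $(1-\mathcal D^*)R=\delta_{\mathrm{id}}$. By H\"ormander's hypoellipticity theorem~\cite{hormander}, $R$ has a smooth density away from the identity. The law of a step with value $u$ is dominated by $eR$ and differs from $\delta_{\mathrm{id}}$, so it has a nonzero absolutely continuous part on $\mathbb G_u$.

The subgroups $\mathbb G_u$ generate $\mathbb G$. By Sard's theorem, the multiplication map from some finite product of them to $\mathbb G$ has a regular point. By analyticity, almost every point is regular. This proves the assertion for some power $\mu^{*r}$. The convolution of two bounded integrable functions is continuous, so $\mu^{*2r}\geq c\lambda$ on a nonempty open set $O$.

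Given $h\in\mathbb G$, choose a product $s$ of $j$ support points such that $h\in Os$. Then $\mu^{*(2r+j)}\geq c\lambda$ near $h$. Consequently, for every compact set there is $J$ such that $\nu:=J^{-1}\sum_{j=1}^J\mu^{*j}$ satisfies $\nu\geq c\lambda$ on that set.

Let $B$ be as in Theorem~\ref{thm:pure}(iii), and let $b\in\mathbb G$ be the normalization of $\Ad_{e^B}$. Fix a compact neighborhood $\mathcal U$ of the identity, let $\mathcal U_\varepsilon\subset\mathcal U$ be the ball of radius $\varepsilon$, and choose $\nu$ for the compact set $\mathcal Ub\,\mathcal U^{-1}$. A point $hb^{l-1}$ with $h\in\mathcal U$ is sent into $\mathcal Ub^l$ by every left factor in $\mathcal Ubh^{-1}$. Using $\mathcal U_\varepsilon$ for the last factor, we obtain
\[
\nu^{*l}(\mathcal U_\varepsilon b^l)\geq\big(c\lambda(\mathcal U)\big)^{l-1}c\lambda(\mathcal U_\varepsilon).
\]
For a suitable $l\leq C\log(1/\varepsilon)$, every element of $\mathcal U_\varepsilon b^l$ sends $\one$, after normalization, to within $C\varepsilon$ of $\bar\rho$. As $\nu^{*l}$ is a mixture of powers of $\mu$, there is $j\leq Jl$ such that this event $\Gamma$ occurs after $j$ steps with $\Q(\Gamma)\geq\varepsilon^C$.

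The density $\Lambda_t:=\Tr\,\Phi_t(\one/N)$ is a stochastic exponential with bounded integrand, so $\E_\Q(1/\Lambda_j)\leq e^{Cj}$. By the Cauchy--Schwarz inequality, $\PP_{\one/N}(\Gamma)\geq\Q(\Gamma)^2e^{-Cj}\geq\varepsilon^C$. Lemma~\ref{lem:repeat} and a rescaling of $\varepsilon$ give (a).

(b) Let $D(\rho):=1-\Tr\rho^2$. It\^o's formula gives $dD=\alpha\,dt+\sum_k\beta_k\,dW_k$, where
\begin{align*}
\alpha&=\textstyle\sum_kM_k\big(2\Tr\rho^2-2\Tr(S_k\rho S_k\rho)-\eta_k\Tr(G_k(\rho)^2)\big),\\
\beta_k&=-4\sqrt{\eta_kM_k}\,\big(\Tr(S_k(\rho^2-\rho))+\Tr(S_k\rho)D\big).
\end{align*}
Thus $|\beta|\leq CD$ and $\alpha(\bar\rho)=2\sum_kM_k(1-\eta_k)(1-(\xi^*S_k\xi)^2)>0$. Choose a smooth $\chi:\mathcal S\to[0,1]$, equal to $1$ near $\bar\rho$ and to $0$ at $\one/N$, such that $\alpha\geq\alpha_0>0$ on its support.

Set $\delta:=D+\varepsilon$ and $f:=a\chi^2/\delta$ with $a>0$, and let $\mathscr L$ be the generator of~\eqref{SME}. The diffusion coefficient of $f$ is bounded by $Ca\chi/\delta$, and $\mathscr Lf\leq-a\alpha_0\chi^2/\delta^2+Ca/\delta$, uniformly in $u\in U$ and $\varepsilon$. For small $a$, independent of $\varepsilon$, it follows that
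\[
\mathscr Le^f\leq\frac{e^f}{\delta}\Big(Ca-\frac{\alpha_0}2f\Big)\leq\frac C\varepsilon .
\]
By Dynkin's formula, $\E_{\one/N}\,e^{f(\rho_\tau)}\leq1+C\,\E_{\one/N}(\tau)/\varepsilon$. If the error is at most $\varepsilon$, then $1-X(\rho_\tau)\leq2\varepsilon$ with probability at least $1/2$. On this event $D\leq1-X^2\leq4\varepsilon$ and $\chi=1$, so $f\geq a/(5\varepsilon)$. This proves (b).
\end{proof}

\section{Qubit networks with local controls}\label{sec:net}
Let $N=2^n$ with $n\geq2$. A \emph{Pauli string} is a tensor product of $n$ matrices from $\{\one,\sigma_x,\sigma_y,\sigma_z\}$. Its \emph{support} is the set of qubits where the factor is not $\one$, and its \emph{weight} is the size of the support. We call~\eqref{SME} a \emph{parity network} if the following conditions hold.
\begin{itemize}
\item The channels are Pauli strings, and \textbf{(A)} is satisfied.
\item The qubits cannot be split into two nonempty groups so that the support of each channel lies within one group.
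\item The control Hamiltonians are the $3n$ single-qubit Pauli matrices.
\end{itemize}
The last condition makes $\fg$ irreducible. We may assume that $\Tr H_0=0$.

Let $\fe$ and $\fo$ be the real spans of the Pauli strings of nonzero even weight and of odd weight, respectively. Time reversal is the antiunitary map $T\xi:=\sigma_y^{\otimes n}\bar\xi$. It satisfies $T^2=(-1)^n$ and reverses the sign of each single-qubit Pauli matrix. Hence $\mathbb R\one\oplus\fe$ and $\fo$ consist of the Hermitian matrices that commute and anticommute with $T$, respectively. The concurrence of a unit vector is $\con(\xi)=|\xi^*T\xi|$.

If $n$ is odd, then $T\xi\perp\xi$ for all $\xi$, and the matrices commuting with $T$ form a copy of the algebra of quaternionic matrices of size $N/2$. If $n$ is even, every $T$-invariant subspace has an orthonormal basis of $T$-fixed vectors. The matrices commuting with $T$ are then those which are real in such a basis of $\mathbb C^N$.

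\subsection{Classification of the preparable states}
We use the following result of~\cite{bremner}. If the supports of the strings $S_k$ are connected as above, then the $iS_k$ and $i$ times the single-qubit Pauli matrices generate $\mathfrak{su}(N)$ when some weight is even. When all weights are odd, they generate $i\fo$, which is a simple compact Lie algebra of orthogonal or symplectic type.

\begin{lemma}\label{lem:alg}
For a parity network, let $\fh$ be the Lie algebra generated by the $S_k$ and $iH_1,\dots,iH_m$. Then $\fh\subset\ff$, and
\[
\fh=\begin{cases}\fe\oplus i\fo&\text{if all weights are even},\\
\fo\oplus i\fo&\text{if all weights are odd},\\
\mathfrak{sl}(N,\mathbb C)&\text{otherwise}.\end{cases}
\]
\end{lemma}
\begin{proof}
Each qubit lies in the support of some $S_k$, which anticommutes with two of the three Pauli matrices of that qubit. By~\eqref{anti}, $\ff$ contains $i$ times these two matrices, and their bracket gives the third. Hence $\fh\subset\ff$.

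The complex span $\fh+i\fh$ is the complex Lie algebra generated by the $S_k$ and the single-qubit Pauli matrices. By~\cite{bremner}, it is $\fo\oplus i\fo$ if all weights are odd, and $\mathfrak{sl}(N,\mathbb C)$ otherwise. In both cases it is simple.

If all weights are even, the generators of $\fh$ are traceless and commute with $T$, so $\fh\subset\fe\oplus i\fo$. The latter has real dimension $N^2-1$, which is the complex dimension of $\fh+i\fh$. Equality follows.

Suppose that some channel has odd weight $w$. Conjugation by local unitaries preserves $\fh$. Thus $\fh$ contains the strings $\sigma_x^{\otimes w}$, $\sigma_y^{\otimes w}$ and $\sigma_z^{\otimes w}$ on the support of that channel. Since $[\sigma_x^{\otimes w},\sigma_y^{\otimes w}]=\pm2i\sigma_z^{\otimes w}$, the complex ideal $\fh\cap i\fh$ of $\fh+i\fh$ is nonzero. By simplicity, $\fh=\fh+i\fh$.
\end{proof}

For a unit vector $\xi$, the optimal fidelity is $X_{\max}(\xi):=\max_{\rho\in\mathcal P}\xi^*\rho\xi$.

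\begin{theorem}\label{thm:class}
Consider a parity network.
\begin{enumerate}
\item[(a)] If all weights are even and $H_0\in\fo$, then
\[
\mathcal P=\{\rho\in\mathcal S\,|\,T\rho=\rho T\},\qquad X_{\max}(\xi)=\tfrac12\big(1+\con(\xi)\big).
\]
In particular, $X_{\max}\equiv1/2$ when $n$ is odd.
\item[(b)] If all weights are odd, $n$ is even and $H_0\in\fo$, then
\[
\mathcal P=\mathrm{conv}\{\xi\xi^*\,|\,\con(\xi)=0\},\qquad X_{\max}(\xi)=\tfrac12\big(1+\sqrt{1-\con(\xi)^2}\big).
\]
\item[(c)] If both parities occur, or if all weights are odd and $n$ is odd, then $\mathcal P=\mathcal S$ for every $H_0$.
\end{enumerate}
In cases (a) and (b), the solution starting at $\one/N$ a.s.\ never leaves $\mathcal P$, whatever the admissible control. Post-selection therefore cannot improve on $X_{\max}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:alg}, we always have $\mathcal G(\fh)\subset\mathcal P$. If $H_0\in\fo$, then $iH_0\in\fh$, so $\fh=\ff=\fg$ and $\mathcal P=\mathcal G(\fh)$. The last assertion then follows from Lemma~\ref{lem:inv}. It remains to compute $\mathcal G(\fh)$.

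(a) The Gibbs states of $\fe$ are exactly the invertible states commuting with $T$, which gives $\mathcal P$. For $\rho\in\mathcal P$ we have $\xi^*\rho\xi=\Tr(\rho Q)$, where $Q:=\frac12\big(\xi\xi^*+(T\xi)(T\xi)^*\big)$. The largest eigenvalue of $Q$ is $(1+\con(\xi))/2$. It is attained by the normalized top eigenprojection of $Q$, which commutes with $T$.

(b) If $\con(\xi)=0$, the matrix $\xi\xi^*-(T\xi)(T\xi)^*$ belongs to $\fo$ and has the simple top eigenvector $\xi$. Hence $\xi\xi^*\in\mathcal G(\fh)$.

Conversely, let $B\in\fo$. The map $T$ exchanges the eigenspaces of $B$ with opposite eigenvalues, so eigenvectors with nonzero eigenvalue have zero concurrence. The kernel is $T$-invariant and of even dimension. It thus has an orthonormal basis of vectors $(x\pm iy)/\sqrt2$, with $x,y$ orthonormal and $T$-fixed, and these also have zero concurrence. Hence the Gibbs state of $B$ lies in the stated convex hull, which is compact.

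Up to a phase, any unit vector is $\xi=\alpha x+i\beta y$, with $x,y$ orthonormal and $T$-fixed and $\alpha\geq\beta\geq0$. Then $\con(\xi)=\alpha^2-\beta^2$. The unit vectors of zero concurrence are the $\psi=(x'+iy')/\sqrt2$ with $x',y'$ orthonormal and $T$-fixed. The maximum of $\mathrm{Re}(\xi^*\psi)$ over them is $(\alpha+\beta)/\sqrt2$, and its square is the stated value.

(c) If both parities occur, $\fh$ contains all traceless Hermitian matrices. If all weights are odd and $n$ is odd, then $\con\equiv0$, and the first argument in (b) applies to every $\xi$.
\end{proof}

As an illustration of case (a), consider a graph state. The stabilizer generator at a vertex has weight one plus the degree, and $T$ reverses the sign of the odd-weight generators. The state is therefore preparable if all degrees are odd, and has optimal fidelity $1/2$ otherwise. The $W$ state on $n\geq3$ qubits has zero concurrence, so its optimal fidelity is also $1/2$.

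\subsection{Symmetry breaking by the free Hamiltonian}
The free Hamiltonian $\omega\,\sigma_z\otimes\sigma_z$ of~\cite{lam} has even weight. It commutes with the channels, so Lemma~\ref{lem:fast} cannot separate it from the dephasing. We show that repeated noisy uses of such a term nevertheless remove the obstruction of case (a), provided the measurement is degenerate.

\begin{theorem}\label{thm:break}
Consider a parity network with all weights even, and assume $H_0\notin\fo$. If some $\eta_k<1$, assume also that every joint eigenspace of the channels has dimension at least two. Then $\mathcal P=\mathcal S$. A pure state $\xi\xi^*$ is stabilizable in mean if and only if $\xi$ is an eigenvector of every $S_k$ and of $H(u_*)$ for some $u_*\in U$.
\end{theorem}
\begin{proof}
It suffices to show that every pure state belongs to $\mathcal R$. Indeed, \eqref{RP} then gives $\mathcal P=\mathcal S$, and the stabilization argument in Theorem~\ref{thm:pure} uses only irreducibility and $\bar\rho\in\mathcal R$.

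Let $H_e\neq0$ be the component of $H_0$ in $\fe$, and recall that $\fh=\fe\oplus i\fo\subset\ff$. If all $\eta_k=1$, then $\ff$ contains both $H_e$ and $iH_e$. If $B:=[S_k,iH_e]$ is nonzero for some $k$, then $B\in\ff\cap\fo$, so $\ff$ contains both $B$ and $iB$. In either case $\ff\cap i\ff$ is a nonzero ideal of $\mathfrak{sl}(N,\mathbb C)$. Hence $\ff=\mathfrak{sl}(N,\mathbb C)$, and Lemma~\ref{lem:fast} gives the result.

We may thus assume that $H_e$ and the channels all commute. Since $H(u^0)-H_e\in\fo$, Lemma~\ref{lem:fast} and (W1) give
\[
\Theta_t:=\exp t\big(-\widehat{iH_e}+\mathcal N\big)\in\mathcal M,\qquad t\geq0 .
\]
Moreover, $\mathcal M$ contains $\Ad_g$ for every singular $g$ commuting with $T$. Indeed, the exponentials of $\mathbb R\one\oplus\fh$ generate $GL^+(N,\mathbb R)$ or $GL(N/2,\mathbb H)$, whose closure contains all such $g$. As $N\geq4$, this applies whenever $g$ has rank at most two.

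It is now enough to find one state $vv^*\in\mathcal R$ with $v$ and $Tv$ linearly independent. Given any $\xi$, define $g$ by $gv=\xi$, $gTv=T\xi$ and $g=0$ on $\{v,Tv\}^\perp$. Then $g$ commutes with $T$ and $\Ad_g(vv^*)=\xi\xi^*$. We distinguish two cases.

\emph{Case 1: $n$ is even, and $H_e$ is not scalar on some joint eigenspace $E$ of the channels.} Choose $T$-fixed unit eigenvectors $x,y\in E$ of $H_e$, with eigenvalues $h\neq h'$. The projection onto $x+y$ commutes with $T$, so it belongs to $\mathcal R$. On matrices supported in $E$, the map $\mathcal N$ is scalar. Hence $\Theta_t$ sends this projection to a multiple of $vv^*$, with $v=(e^{-ith}x+e^{-ith'}y)/\sqrt2$. For small $t>0$, the vectors $v$ and $Tv$ are independent.

\emph{Case 2: $n$ is odd, or $H_e$ is scalar on each joint eigenspace of the channels.} Then all joint eigenspaces of $(S_1,\dots,S_p,H_e)$ are $T$-invariant and have dimension at least two. Since $H_e$ is not scalar, we can choose two of them, with eigenvalues $(s,h)$ and $(s',h')$ where $h\neq h'$. Choose orthonormal pairs $v,Tv$ in the first and $v',Tv'$ in the second. Define $a$ and $b$ by
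\begin{gather*}
av=v+v',\qquad aTv=Tv+Tv',\\
bv=v,\qquad bTv=Tv,\qquad bv'=iv,\qquad bTv'=-iTv,
\end{gather*}
and by zero on the orthogonal complement of the vectors listed for each. Both matrices have rank two and commute with $T$.

Set $\kappa:=\sum_k(1-\eta_k)M_k$. The map $e^{-\kappa t}\Theta_t$ fixes $vv^*$ and $v'v'^*$, and multiplies $vv'^*$ by
\[
z:=\exp t\Big(-i(h-h')-\sum_k(1-\eta_k)M_k(1-s_ks_k')\Big).
\]
The same holds with $Tv,Tv'$ in place of $v,v'$. Hence $\Phi:=e^{-\kappa t}\Ad_b\Theta_t\Ad_a\in\mathcal M$ multiplies $vv^*$ by $2-iz+i\bar z=2+2\,\mathrm{Im}\,z$, and $(Tv)(Tv)^*$ by $2-2\,\mathrm{Im}\,z$. Since $a$ vanishes on $\{v,Tv\}^\perp$, we obtain for $l\geq1$
\[
\Phi^l(\one)=(2+2\,\mathrm{Im}\,z)^l\,vv^*+(2-2\,\mathrm{Im}\,z)^l\,(Tv)(Tv)^* .
\]
For small $t>0$ we have $\mathrm{Im}\,z\neq0$. Normalizing and letting $l\to\infty$ shows that $vv^*$ or $(Tv)(Tv)^*$ belongs to $\mathcal R$, which completes the proof.
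\end{proof}

We finish with the GHZ state under $z$-type measurements only. For $n=2$, this is the one-channel system of~\cite{lam} with single-qubit controls.

\begin{proposition}
Let the channels be $S_k=\sigma_z^{(a)}\sigma_z^{(b)}$, where $\{a,b\}$ runs over the edges of a connected simple graph on $n\geq2$ qubits, with arbitrary positive efficiencies. Take all single-qubit Pauli controls, with $0\in U$, and let $H_0=\sum_k\omega_kS_k$. Then the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ is stabilizable in mean if and only if $n$ is even or some $\omega_k\neq0$. Otherwise, its fidelity along the solution starting at $\one/N$ a.s.\ never exceeds $1/2$, for any admissible control.
\end{proposition}
\begin{proof}
The target is an eigenvector of the $S_k$ and of $H(0)$, and its concurrence is $1$ for even $n$. If $H_0=0$, then $\ff=\fg$, and the claims follow from Theorems~\ref{thm:class}(a) and~\ref{thm:pure}. If some $\omega_k\neq0$, then Theorem~\ref{thm:break} applies, because the joint eigenspaces of the channels have dimension two.
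\end{proof}

\section{Conclusion and future works}
We have characterized preparation and stabilization in mean under parity measurements by a Lie algebra, for perfect detection and for commuting channels with $\ff=\fg$. For parity networks with an odd-weight free Hamiltonian, this gives all preparable states and all optimal fidelities. For even-weight channels that are jointly degenerate or perfectly detected, any nonscalar even-weight term in the free Hamiltonian makes every state preparable.

Several questions remain open. When $\ff\neq\fg$, Remark~\ref{rem:needed} and Theorem~\ref{thm:break} show that $\mathcal P$ may or may not equal $\mathcal G(\fg)$, and we have no general criterion. Observables with more than two outcomes add a one-sided drift, which our argument does not handle. We also do not know when convergence in mean can be improved to almost sure convergence, or whether preparable eigenstates of imperfect channels can always be reached in time polynomial in the inverse error.

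\end{document}
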